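# A SHARP MARSHALL INEQUALITY AND EXACT RATES FOR THE DOUBLE EXPONENTIAL SIEVE

Claude

*Autonomous unpublished manuscript*

The maximum likelihood estimator over the double exponential convolution sieve is shown to satisfy Marshall's inequality with constant 5, for every sample and every value of the sieve parameter. An example shows that 5 cannot be lowered. For continuous distributions, and a parameter that is fixed or tends to infinity, we determine exactly when the estimator is $\sqrt n$-equivalent to the empirical distribution. Under local smoothness and positivity conditions and a bound on the growth of the parameter, we obtain matching upper and lower bounds for its errors and its pointwise limit law. For a fixed parameter these last results assume that the true distribution lies in the sieve.

*AMS subject classifications.* 62G05, 62G07, 62G20.

*Key words and phrases.* Sieves, Laplace deconvolution, Marshall's inequality, Kiefer–Wolfowitz theorem, lower bounds.

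**1. Introduction.** Unrestricted maximum likelihood leads to the empirical distribution function $F_n$, and so produces no density. The method of sieves of Grenander (1981) and Geman and Hwang (1982) is designed to stop short of $F_n$. Walter and Blum (1984) applied it to the mixtures

$$\beta(x)=\int k(x-\theta)\,dG(\theta),\qquad k(x)=(\lambda/2)e^{-\lambda|x|}. \tag{1.1}$$

They placed the atoms of the maximum likelihood estimator (MLE) at the observations, and found the weights explicitly when $\lambda m\ge1$, where $m$ is the smallest spacing. From their formula they concluded (Remark 3.2) that the mixing distribution approaches $F_n$, and the density approaches the kernel estimator, as $\lambda m\to\infty$. Since $m=O_P(n^{-2})$ for a sample from a density, this argument needs $\lambda\gg n^2$. We ask how much of the conclusion survives for smaller $\lambda$.

Later work on this estimator has mainly concerned upper bounds for global errors. For fixed $\lambda$, Scricciolo (2018) obtained the Hellinger rate $n^{-3/8}$ up to a logarithm. Xiong, Ju and Rao (2026) obtained the Wasserstein rate $n^{-3/16}(\log n)^{1/2}$ for mixing distributions on a known interval. Linear functionals are discussed by Scricciolo (2019). The limit law of the MLE is known for one-sided exponential errors (Jongbloed, 1998; see also Groeneboom and Wellner, 1992), but we know of no such result for (1.1).

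Our methods come from estimation under shape constraints. Marshall (1970) showed that the least concave majorant of $F_n$ is at least as close as $F_n$ to every concave distribution function, and Kiefer and Wolfowitz (1976) bounded its distance from $F_n$. For the least squares estimator of a convex density, Dümbgen, Rufibach and Wellner (2007) proved Marshall's inequality with constant 2, and Balabdaoui and Wellner (2007) bounded the distance from $F_n$ by a multiple of $(\log n/n)^{3/5}$. Kim, Guntuboyina and Samworth (2018) gave a version of Marshall's inequality for the log-concave MLE, with a constant depending on the range of the sample.

In this work we show that the best constant for the MLE over (1.1) is 5 (Section 3). A local form of the inequality then decides, for continuous distributions and $\lambda$ fixed or tending to infinity, when the estimator is within $o_P(n^{-1/2})$ of $F_n$ (Section 4). For standard normal data the threshold is $\lambda\sim(\log n)^{1/2}$. Under the local conditions of Section 5, the distance from $F_n$ on an interval has exact order $\lambda^{-2/5}(\log n/n)^{3/5}$ when $\lambda=o(n/\log n)$, and no member of the sieve achieves a smaller order. Under the same conditions we find the pointwise limit law for $\lambda=o(n)$. It shows that the error of the density has exact order $(\lambda/n)^{2/5}$, however smooth the true density may be.

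**2. Two descriptions of the MLE.** Let $S_\lambda$ be the set of distribution functions $B$ with a density $\beta$ of the form (1.1). We write $\|\cdot\|$ for the supremum norm and use right derivatives at corners. Direct differentiation gives

$$B-\lambda^{-2}B''=G,\qquad |\beta'|\le\lambda\beta . \tag{2.1}$$

Conversely, a bounded weak solution of the first equation belongs to $S_\lambda$ whenever $G$ is a distribution function, because $y''=\lambda^2y$ has no bounded solution other than zero.

Let $P$ be a distribution function with finite support, such as $F_n$. The MLE for $P$ maximizes $\int\log\beta\,dP$ over (1.1). It exists, since $G$ may be confined to the convex hull of the support of $P$. The first description of it is the gradient condition (Lindsay, 1983): a mixture $\alpha$ is a maximizer if and only if

$$D(\theta)=\int\frac{k(x-\theta)}{\alpha(x)}\,dP(x)\le1\quad\text{for all }\theta. \tag{2.2}$$

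In that case $D=1$ on the support of the mixing distribution. As $D$ is strictly convex between and beyond the observations, this support consists of observations, for every $\lambda$. The MLE is unique because the logarithm is strictly concave and the matrix $[k(x_i-x_j)]$ of distinct observations is invertible (Walter and Blum, 1984, (3.16)). By uniqueness and compactness, the MLE depends continuously on $P$ under weak convergence with supports in a fixed bounded interval.

The second description involves only the difference between the two distribution functions. Apart from the weight $\alpha^{-2}$, it has the form found for convex and log-concave estimators by Groeneboom, Jongbloed and Wellner (2001b) and Dümbgen and Rufibach (2009).

LEMMA 2.1. *Let $A\in S_\lambda$ have density $\alpha$ and a mixing distribution $G$ with finite support $T$. Put*

$$H(x)=\int_{\min T}^x\frac{P(u)-A(u)}{\alpha(u)^2}\,du. \tag{2.3}$$

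*Then $A$ is the MLE for $P$ if and only if $H\ge0$ everywhere and $H=0$ on $T$.*

PROOF. As measures,

$$d\alpha'=\lambda^2(\alpha\,dx-dG),\qquad dD'=\lambda^2(D\,dx-\alpha^{-1}dP). \tag{2.4}$$

Hence $d(D\alpha'-\alpha D')=\lambda^2(dP-D\,dG)$. If $A$ is the MLE, then $D\,dG=dG$, and integration from $-\infty$ gives

$$D\alpha'-\alpha D'=\lambda^2(P-G)=\lambda^2(P-A)+\alpha'. \tag{2.5}$$

This says that $\{(1-D)/\alpha\}'=\lambda^2H'$. Both functions vanish at $\min T$, so $\lambda^2H=(1-D)/\alpha$, and $H$ has the stated properties.

Conversely, suppose $H$ has these properties, and let $\tilde D=1-\lambda^2\alpha H$. Then $\tilde D$ satisfies (2.5). Differentiating that equation and using $\tilde D=1$ on $T$, we find that $\tilde D$ satisfies the second equation of (2.4). In each tail $\alpha$ is an exponential and $|P-A|=\alpha/\lambda$, so $\tilde D$ is bounded. Thus $\tilde D-D$ is a bounded solution of $y''=\lambda^2y$, and $D=\tilde D\le1$. ∎

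For $P=F_n$ we denote the distribution function, density and mixing distribution of the MLE by $\hat F$, $\hat\alpha$ and $\hat G$. The atoms of $\hat G$ will be called *knots*. They divide the line into closed intervals, two of them unbounded, which we call *gaps*. Since $H$ has a minimum at each knot $\tau$,

$$F_n(\tau-)\le\hat F(\tau)\le F_n(\tau). \tag{2.6}$$

We shall also need an inequality satisfied by the whole sieve. For $\delta>0$ let $\gamma=1+2\cosh\lambda\delta$ and

$$\Delta_\delta B(x)=B(x+3\delta)-\gamma B(x+2\delta)+\gamma B(x+\delta)-B(x).$$

By (2.1) and two integrations by parts,

$$\beta(u+\delta)-2\cosh(\lambda\delta)\beta(u)+\beta(u-\delta)=-\lambda\int_{u-\delta}^{u+\delta}\sinh\lambda(\delta-|\theta-u|)\,dG(\theta). \tag{2.7}$$

The integral of the left side over $[x+\delta,x+2\delta]$ is $\Delta_\delta B(x)$. Hence $\Delta_\delta B(x)\le0$, with equality if $G$ has no mass in $(x,x+3\delta)$. It follows that

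$$\sup_{[x,x+3\delta]}|F_n-B|\ \ge\ \frac{\Delta_\delta F_n(x)}{2+2\gamma}\qquad\text{for every }B\in S_\lambda. \tag{2.8}$$

**3. The best constant in Marshall's inequality.** For a distribution function $F$, let $d_\lambda(F)=\inf\{\|F-B\|:B\in S_\lambda\}$.

THEOREM 3.1. *For every sample, every $\lambda>0$ and every $B\in S_\lambda$,*

$$\|\hat F-B\|\le5\|F_n-B\|. \tag{3.1}$$

*Consequently*

$$d_\lambda(F_n)\le\|\hat F-F_n\|\le6\,d_\lambda(F_n). \tag{3.2}$$

*For each $\lambda$, the constants 5 and 6 are the smallest that are valid for all samples.*

REMARK 3.1. By (3.2), maximizing the likelihood also minimizes the Kolmogorov distance to the data, to within a factor of 6. No condition on the spacings is needed.

PROOF. As in Dümbgen, Rufibach and Wellner (2007), we work on one gap at a time. The new point is to control the weight $\hat\alpha^{-2}$, which on a long gap may vary by an arbitrarily large factor. Let $\operatorname{osc}_Jr$ denote the length of the smallest interval containing all values and left limits of $r$ on $J$. Inequalities (3.1) and (3.2) follow on taking $M=-m=\|F_n-B\|$ in

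LEMMA 3.2. *Let $J$ be a gap. Let $B$ be a continuous distribution function such that, on $J$, $B'$ is Lipschitz and $B-\lambda^{-2}B''$ is nondecreasing. If the values and left limits of $F_n-B$ on $J$ lie in $[m,M]$, then*

$$3m-2M\le\hat F-B\le3M-2m\quad\text{on }J.$$

*In particular*

$$\operatorname{osc}_J(\hat F-B)\le5\operatorname{osc}_J(F_n-B),\qquad \sup_J|\hat F-F_n|\le3\operatorname{osc}_J(F_n-B). \tag{3.3}$$

PROOF. By reflection it is enough to prove the upper bound. Let $a$ be the left end of $J$, and put $e=\hat F-B$. At a finite end of $J$ we have $m\le e\le M$ by (2.6). At an infinite end the same holds in the limit, since $e$ and $F_n-B$ both tend to zero. We may therefore suppose that $e$ attains a maximum $\mu>M$ at an interior point $z$.

Since $\hat G$ is constant inside $J$, the function $q=e-\lambda^{-2}e''$ is nonincreasing there. If $q(x)<\mu$ for some $x\in(a,z)$, then $e''=\lambda^2(e-q)>0$ near $z$, which is impossible at a maximum. Hence $q\ge\mu$ on $(a,z)$, and $y=\mu-e$ satisfies

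$$y\ge0,\qquad y''\ge\lambda^2y\ \text{ on }(a,z),\qquad y(z)=0.$$

If $a=-\infty$, the bounded convex function $y$ would be nondecreasing and hence zero, contrary to $\mu>M$. So $a$ is a knot. Since $y(a)\le\mu-m$, the maximum principle gives

$$y(x)\le(\mu-m)s(x),\qquad s(x)=\frac{\sinh\lambda(z-x)}{\sinh\lambda(z-a)},\qquad a\le x\le z.$$

Let $w=\hat\alpha^{-2}$. By (2.1), $w(x)e^{2\lambda x}$ is nondecreasing, while $s$ is decreasing. Chebyshev's inequality for oppositely ordered functions gives, with $\zeta=e^{\lambda(z-a)}$,

$$\frac{\int_a^zsw}{\int_a^zw}\le\frac{\int_a^zs(x)e^{-2\lambda x}dx}{\int_a^ze^{-2\lambda x}dx}=\frac23\,\frac{\zeta(\zeta+2)}{(\zeta+1)^2}<\frac23. \tag{3.4}$$

On the other hand, $\int_a^z(F_n-\hat F)w=H(z)\ge0$ by Lemma 2.1. The $w$-mean of $e$ over $(a,z)$ is therefore at most $M$. Thus $\mu-\frac23(\mu-m)\le M$, that is, $\mu\le3M-2m$. ∎

It remains to construct the example. It makes (3.4) nearly an equality, by using a long gap with almost all of the mixing mass at its right end. By a change of scale we may take $\lambda=1$. Fix $\eta\in(0,1)$, and on $[-L,L]$ define

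$$\varphi(x)=-1+(6-\eta)\Big(1-\frac{\cosh x}{\cosh L}\Big),\qquad \rho(x)=-1+u\,\frac{L-x}{2L}.$$

Given a positive weight $w$, the number $u>0$ is determined by

$$\int_{-L}^L(\rho-\varphi)w=0. \tag{3.5}$$

For $w(x)=e^{-2x}$, the means of $\cosh x/\cosh L$ and $(L-x)/(2L)$ tend to $2/3$ and $1$ as $L\to\infty$. Hence $u\to(6-\eta)/3<2$. Fix $L>\eta^{-2}$ so large that $u<2$ for this weight and that $\varphi(x_*)>5-2\eta$ at $x_*=L-\sqrt L$.

We extend $\varphi$ to an even $C^1$ function on the line. To the right of $L$, solve $\varphi-\varphi''=-N$ up to the first point $L'$ at which $v=\varphi+\varphi'$ vanishes. Beyond $L'$, put $\varphi(x)=\varphi(L')e^{L'-x}$. Since $-7<v(L)<0$ and $v'=v+N$, we have $L'-L\le7/(N-7)$, and $\varphi=-1+O(1/N)$ on $[L,L']$. Fix $N$ so large that $|\varphi|\le1+\eta$ outside $[-L,L]$. Then $\varphi-\varphi''$ is a step function of compact support whose jumps lie in $T=\{\pm L,\pm L'\}$.

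Let $G$ put mass $1-3p$ at $L$ and mass $p$ at each of the other points of $T$. Let $A$ and $\alpha$ be the corresponding distribution function and density. As $p\to0$, $\alpha(x)\to\frac12e^{x-L}$ uniformly on $[-L,L]$. We may therefore fix $p>0$ so that (3.5) with $w=\alpha^{-2}$ still gives $u<2$. With this $u$ we have $|\rho|\le1$ and $\rho(x_*)<-1+\eta$. Put $\rho=\varphi$ outside $[-L,L)$, and define

$$B=A-\varepsilon\varphi,\qquad P=A+\varepsilon(\rho-\varphi).$$

For small $\varepsilon>0$, $G-\varepsilon(\varphi-\varphi'')$ is a distribution function, so $B\in S_1$. Also $P$ is a distribution function, because its only jump, at $-L$, is upward and $\alpha$ is bounded away from zero on $[-L,L]$. We have

$$\|P-B\|\le(1+\eta)\varepsilon,\qquad\|A-B\|>(5-2\eta)\varepsilon,\qquad\|A-P\|>(6-3\eta)\varepsilon. \tag{3.6}$$

On $[-L,L]$ the function $\rho-\varphi$ is strictly convex, vanishes at $L$, and satisfies (3.5). It is therefore first positive and then negative. Hence the function $H$ of (2.3) is nonnegative and vanishes outside $(-L,L)$, in particular on $T$.

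Finally we replace $P$ by a sample. Take a finite grid $t_1<\dots<t_r$ containing $T$. Let $P^\circ$ be $0$ before $t_1$, $1$ from $t_r$ on, and the $w$-mean of $P$ on each $[t_j,t_{j+1})$. For a sufficiently wide and fine grid, $\|P^\circ-P\|$ is as small as we please. Since $P$ is nondecreasing,

$$\int_{t_j}^x(P^\circ-P)w\ge0\qquad(t_j\le x\le t_{j+1}),$$

with equality at $t_{j+1}$. The replacement of $P$ by $P^\circ$ thus leaves $H$ unchanged at the grid points and does not decrease it between them. It does not decrease $H$ in the two tails either. By Lemma 2.1, $A$ is the MLE for $P^\circ$.

Approximate the masses of $P^\circ$ by rational numbers and, if desired, separate the ties slightly. This gives an empirical distribution $F_n$. By continuity of the MLE, and uniform continuity of $A$ and $B$, the norms $\|F_n-B\|$, $\|\hat F-B\|$ and $\|\hat F-F_n\|$ can be made arbitrarily close to the three norms in (3.6). Letting $\eta\to0$ completes the proof of the theorem. ∎

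COROLLARY 3.3. *For every distribution function $F$, and simultaneously for all $\lambda$,*

$$d_\lambda(F)\le\|\hat F-F\|\le6\,d_\lambda(F)+5\|F_n-F\|. \tag{3.7}$$

This follows from (3.1) and the triangle inequality. In particular, $\|\hat F-F\|=O_P(n^{-1/2})$ when the sample is drawn from any $F\in S_\lambda$, with no condition on the mixing distribution.

**4. Equivalence to the empirical distribution.** From now on $X_1,X_2,\dots$ are iid with a continuous distribution function $F$, and $\lambda=\lambda_n$ is nonrandom. We ask when

$$\sqrt n\,\|\hat F-F_n\|\to0\quad\text{in probability.} \tag{4.1}$$

THEOREM 4.1. (a) *If $\lambda\to\infty$, then* (4.1) *holds if and only if $\sqrt n\,d_\lambda(F)\to0$.*

(b) *If $\lambda$ is fixed, then* (4.1) *holds if and only if $F\in S_\lambda$ and the support of its mixing distribution is the whole line.*

REMARK 4.1. The proof of necessity uses only that $\hat F\in S_\lambda$. When the conditions fail, therefore, no other estimator taken from the sieve satisfies (4.1).

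PROOF. Suppose (4.1) holds. We have $d_\lambda(F)\le\|\hat F-F_n\|+\|F_n-F\|$. The left side is nonrandom, and for every $\eta>0$ the event $\sqrt n\|F_n-F\|<\eta$ has positive limiting probability. Hence $\sqrt n\,d_\lambda(F)\to0$.

If $\lambda$ is fixed, this means that $F$ is a limit of members of $S_\lambda$. The characteristic function of $k$ has no zeros, so Lévy's continuity theorem gives $F\in S_\lambda$. Suppose its mixing distribution has no mass in some interval $(x,x+3\delta)$. Then $\Delta_\delta F(x)=0$, and $\sqrt n\,\Delta_\delta F_n(x)$ has a nondegenerate centered normal limit. By (2.8), this contradicts (4.1).

For sufficiency we use

LEMMA 4.2. *If $\lambda\to\infty$, the largest $F$-probability of a gap tends to zero a.s. If $\lambda$ is fixed and $F\in S_\lambda$ has mixing distribution $G$, then a.s. each open interval of positive $G$-probability eventually contains a knot.*

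PROOF. In the first case $d_\lambda(F)\le\|k*F-F\|\to0$, by uniform continuity of $F$. So in both cases (3.7) gives $\|\hat F-F\|\to0$ a.s.

The points farther than $\delta$ from every knot have $\hat F$-probability at most $e^{-\lambda\delta}$. If $\omega$ is the modulus of continuity of $F$, every gap therefore has $F$-probability at most

$$2\omega(\delta)+e^{-\lambda\delta}+2\|\hat F-F\|.$$

Taking $\delta=\lambda^{-1/2}$ proves the first assertion. In the second case, division of characteristic functions shows that $\hat G\to G$ weakly a.s., which proves the second. ∎

Under either condition of the theorem, it follows that the largest $F$-probability of a gap tends to zero. Choose $B_n\in S_\lambda$ with $\|B_n-F\|=o(n^{-1/2})$. By (3.3),

$$\|\hat F-F_n\|\le3\max_J\operatorname{osc}_J(F_n-F)+6\|B_n-F\|.$$

The right side is $o_P(n^{-1/2})$, by asymptotic equicontinuity of the empirical process. ∎

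COROLLARY 4.3. *Let $F$ be standard normal and $\lambda\to\infty$. Then* (4.1) *holds if $\lambda\ge(\log n)^{1/2}$, and fails if $\lambda\le(1-\eta)(\log n)^{1/2}$ for some $\eta>0$.*

PROOF. Let $\phi$ be the normal density, and take $\lambda\ge1$. Then $\phi=k*g$ with $g=\phi-\lambda^{-2}\phi''$. The negative part of $g$ has mass at most

$$\lambda^{-2}\int_{|x|>\lambda}\phi''=2\phi(\lambda)/\lambda.$$

Replacing $g$ by its normalized positive part gives $d_\lambda(F)\le2\phi(\lambda)/\lambda$.

In the other direction, (2.1) gives $1-B(\lambda+1)\ge e^{-\lambda}\{1-B(\lambda)\}$ for $B\in S_\lambda$, whereas $1-F(\lambda+1)\le e^{-\lambda-1/2}\{1-F(\lambda)\}$. Hence

$$2d_\lambda(F)\ge(1-e^{-1/2})e^{-\lambda}\{1-F(\lambda)\}=e^{-(1+o(1))\lambda^2/2}.$$

Both assertions now follow from Theorem 4.1(a). ∎

REMARK 4.2. The kernel estimator, whose distribution function is $k*F_n$, behaves quite differently. If it satisfied (4.1), the first argument in the proof of the theorem would give $\sqrt n\|k*F-F\|\to0$. But for smooth $\psi$ of compact support, $\lambda^2\int(k*F-F)\psi\to\int F\psi''$ as $\lambda\to\infty$, and the limit is nonzero for some $\psi$. So the kernel estimator needs $\lambda\gg n^{1/4}$, whatever $F$ may be.

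REMARK 4.3. Under the condition in (b), let $b$ have bounded variation. Then

$$\int(k*b)\,d\hat G=\int b\,d\hat F=n^{-1}\sum b(X_i)+o_P(n^{-1/2}).$$

These linear functionals of the deconvolution MLE are therefore asymptotically normal. The mixing distribution need not have a density.

**5. The exact rates and the limit law.** Let $I$ be a compact interval of positive length. Throughout this section $F$ is continuous and has a positive, twice continuously differentiable density $f$ on a neighborhood of $I$. We also assume one of the following.

(a) $\lambda\to\infty$.

(b) $\lambda$ is fixed, $F\in S_\lambda$, and its mixing distribution $G$ has a positive continuous density $g$ on a neighborhood of $I$.

The letters $c$ and $C$ denote positive constants which do not depend on $n$ and may change from line to line.

THEOREM 5.1. *Suppose also that $\lambda=o(n/\log n)$, and let $r_n=\lambda^{-2/5}(\log n/n)^{3/5}$. With probability tending to one,*

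$$c\,r_n\le\inf_{B\in S_\lambda}\sup_I|B-F_n|\le\sup_I|\hat F-F_n|\le C\,r_n, \tag{5.1}$$

$$c\,(\lambda\log n/n)^{2/5}\le\sup_I|\hat\alpha-f|\le C\,(\lambda\log n/n)^{2/5}, \tag{5.2}$$

*and, in case* (b),

$$c\,(\log n/n)^{1/5}\le\sup_I|\hat G-G|\le C\,(\log n/n)^{1/5}. \tag{5.3}$$

PROOF. Near $I$ put $G_\lambda=F-\lambda^{-2}f'$, which equals $G$ in case (b). Choose compact intervals $I\subset I'\subset U$, each in the interior of the next, such that $c\le f\le C$ and $c\le G_\lambda'\le C$ on $U$ for large $n$. By Lemma 4.2, with probability tending to one every gap that meets $I'$ lies in $U$. Lemma 3.2 applies to these gaps with $B=F$. Write $e=\hat F-F$, so that on $U$

$$q:=\hat G-G_\lambda=e-\lambda^{-2}e''. \tag{5.4}$$

The lengths of the gaps and the derivatives of $e$ are controlled by

LEMMA 5.2. (i) *If $J\subset U$ is a gap of length $\ell$, then*

$$c\min(\ell,\lambda^2\ell^3)\le\operatorname{osc}_Je\le5\operatorname{osc}_J(F_n-F).$$

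(ii) *Suppose $\lambda h\le1$ and the oscillation of $e$ on $[x-2h,x+2h]\subset U$ is at most $K\lambda^2h^3$. Then*

$$|e''(x)|\le C(K+1)\lambda^2h,\qquad|e'(x)|\le C(K+1)\lambda^2h^2.$$

PROOF. Fix a smooth probability density $\psi$ with support inside $(0,1)$. If $J=[a,a+\ell]$, let $\psi_J(x)=\psi((x-a)/\ell)$. Since $\hat G$ is constant inside $J$,

$$c\ell\le\int\psi_JG_\lambda'=\int q\,\psi_J'=\int\{e-e(a)\}(\psi_J'-\lambda^{-2}\psi_J''')\le C\{1+(\lambda\ell)^{-2}\}\operatorname{osc}_Je.$$

With (3.3) this proves (i).

For (ii), let $|y-x|\le h$. Since $\hat G$ is nondecreasing, $q(y)\le q(y+ht)+Ch$ for $0\le t\le1$. Averaging with respect to $\psi$ gives

$$q(y)-e(y)\le Ch+\int\{e(y+ht)-e(y)\}\{\psi(t)-(\lambda h)^{-2}\psi''(t)\}\,dt\le C(K+1)h.$$

Averaging to the left of $y$ gives the corresponding lower bound. By (5.4), $|e''|\le C(K+1)\lambda^2h$ on $[x-h,x+h]$. Taylor's formula then bounds $e'(x)$. ∎

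Now let $h=\{\log n/(n\lambda^4)\}^{1/5}$. Then

$$\lambda h\to0,\qquad r_n=\lambda^2h^3=(h\log n/n)^{1/2},\qquad\log n/n=o(r_n).$$

By Komlós, Major and Tusnády (1975), we may suppose that for each $n$ there is a standard Brownian motion $W$ with

$$\big\|F_n-F-n^{-1/2}\{W\circ F-W(1)F\}\big\|=O_P(\log n/n). \tag{5.5}$$

Their exponential bound shows that this norm is at most $C\log n/n$ with probability tending to one. Combining this with Lévy's modulus of continuity, we have, with probability tending to one,

$$\operatorname{osc}_J(F_n-F)\le C\{(\ell\log n/n)^{1/2}+\log n/n\} \tag{5.6}$$

for all intervals $J\subset U$, where $\ell$ is the length of $J$.

We first prove the upper bounds. If a gap meeting $I'$ has length $\ell\ge h$, then Lemma 5.2(i) and (5.6) give

$$\min(\ell^{1/2},\lambda^2\ell^{5/2})\le C\lambda^2h^{5/2}.$$

The right side is $o(h^{1/2})$, so the minimum is its second term, and $\ell\le Ch$. By (3.3) and (5.6), $|\hat F-F_n|\le Cr_n$ on $I'$. It follows that $e$ has oscillation at most $Cr_n$ on every subinterval of $I'$ of length $4h$. Lemma 5.2(ii) gives $|e'|\le C\lambda^2h^2$ and $|e''|\le C\lambda^2h$ on $I$. The first of these is the upper bound in (5.2). The second gives the upper bound in (5.3), by (5.4) and the fact that $\|e\|=O_P(n^{-1/2})$ in case (b).

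For the lower bound in (5.1), let $\delta=\eta h$, with $\eta\in(0,1)$ to be chosen. For large $n$, $I$ contains at least $n^{1/6}$ disjoint intervals $[x_j,x_j+3\delta]$. Identity (2.7) holds on $U$ for $f$ and $G_\lambda$, and gives

$$|\Delta_\delta F(x_j)|\le C\lambda^2\delta^3=C\eta^3r_n.$$

The variables $\Delta_\delta(W\circ F)(x_j)$ are independent, centered and normal, with variances at least $c\delta$. Their maximum exceeds $c(\delta\log n)^{1/2}$ with probability tending to one. By (5.5),

$$\max_j\Delta_\delta F_n(x_j)\ge\{c\eta^{1/2}-C\eta^3-o_P(1)\}\,r_n,$$

where $c$ and $C$ do not depend on $\eta$. Choose $\eta$ small and apply (2.8), in which $\gamma\to3$. This proves (5.1).

Finally, apply this lower bound to the middle third of $I$. It yields a gap $J$ that meets the middle third and on which $|\hat F-F_n|$ reaches $cr_n$. By (3.3) and (5.6), the length $\ell$ of $J$ is at least $ch$. Since also $\ell\le Ch$, we have $J\subset I$ and $\lambda\ell\le1$. Lemma 5.2(i) gives $c\lambda^2\ell^3\le\ell\sup_J|e'|$, which is the lower bound in (5.2). In case (b), $\hat G$ is constant inside $J$ while $G$ increases by at least $c\ell$. This gives the lower bound in (5.3) and completes the proof. ∎

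At a single point the logarithms disappear. To describe the limit, let $W$ be a two-sided standard Brownian motion and let $Y(t)=t^4+\int_0^tW$. Groeneboom, Jongbloed and Wellner (2001a, Theorem 2.1) proved that there is an a.s. unique random continuous function $V$ such that

$$V\ge Y,\qquad V''\text{ exists and is convex},\qquad\int(V-Y)\,dV'''=0. \tag{5.7}$$

These conditions are preserved by a shift of the origin and by subtracting the same cubic from $V$ and $Y$. By uniqueness, $V''(t)-12t^2$ is therefore stationary. A convex function is differentiable almost everywhere, so $V''$ is a.s. differentiable at $0$. Moreover, neither $V''(0)$ nor $V'''(0)$ is a.s. constant. Otherwise stationarity would give $dV'''=24\,dt$ and hence $V=Y$, although $Y$ is not twice differentiable.

THEOREM 5.3. *Under the assumptions of this section, let $\lambda=o(n)$ and $x_0\in I$. Put $f_0=f(x_0)$, and let $g_0=f(x_0)$ in case* (a) *and $g_0=g(x_0)$ in case* (b). *Then, jointly in distribution,*

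$$(n/\lambda)^{2/5}\{\hat\alpha(x_0)-f_0\}\to-(f_0^2g_0/24)^{1/5}\,V''(0), \tag{5.8}$$

$$(n\lambda^4)^{1/5}\{\hat G(x_0)-F_n(x_0)+\lambda^{-2}f'(x_0)\}\to(f_0g_0^3/24^3)^{1/5}\,V'''(0). \tag{5.9}$$

*In case* (b) *the expression in braces in* (5.9) *may be replaced by $\hat G(x_0)-G(x_0)$.*

PROOF. We follow the plan of Groeneboom, Jongbloed and Wellner (2001b), proving tightness and identifying every limit through (5.7). Tightness will come from Lemma 3.2. Define $h$ and $\sigma$ by

$$\sigma^2=f_0h/n,\qquad\lambda^2g_0h^3=24\sigma.$$

Then $h^5=24^2f_0/(n\lambda^4g_0^2)$, so that $h\to0$, $\lambda h\to0$ and $nh\to\infty$. With $x=x_0+ht$, put

$$W_n(t)=\frac{(F_n-F)(x)-(F_n-F)(x_0)}{\sigma},\qquad E_n(t)=\frac{e(x)-(F_n-F)(x_0)}{\sigma}.$$

The local empirical process $W_n$ converges in law on compact sets to a two-sided standard Brownian motion, which we call $-W$.

For any interval $J$, conditioning on the number of observations in $J$ and applying the Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\{\operatorname{osc}_J(F_n-F)\}^2\le CF(J)/n$. Summing over dyadic ranges of $t$, we obtain

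$$R_n=\sup_{x_0+ht\in U}\frac{|W_n(t)|}{1+|t|}=O_P(1).$$

Fix $K$, and consider a gap of length $hs$ that meets $[x_0-Kh,x_0+Kh]$. With probability tending to one all such gaps lie in $U$, and Lemma 5.2(i) gives

$$\min\{(\lambda h)^{-2}s,\ s^3\}\le CR_n(1+K+s).$$

Since $\lambda h\to0$, the largest such $s$ is $O_P(1)$. By (3.3), $E_n-W_n$ is then $O_P(1)$ on $[-K,K]$. As $K$ is arbitrary, Lemma 5.2(ii) shows that $E_n$, $E_n'$ and $E_n''$ are all $O_P(1)$ uniformly on compact sets. In particular $\hat\alpha(x)=f(x)+\sigma h^{-1}E_n'(t)=f_0+o_P(1)$. Here and below the remainders are uniform for bounded $t$.

With $H$ as in (2.3), define

$$Z_n(t)=\frac{f_0^2H(x)}{h\sigma},\qquad Q_n(t)=\frac{\lambda^2h^2}{\sigma}\{\hat G(x)-F_n(x_0)+\lambda^{-2}f'(x_0)\},\qquad M_n(t)=-E_n'(0)+\int_0^tQ_n.$$

The function $Z_n$ is nonnegative and vanishes at the rescaled knots, one of which is within $O_P(1)$ of the origin. The function $M_n$ is convex, and it is affine on any interval where $Z_n>0$. By (5.4),

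$$Q_n(t)=\frac{\lambda^2h^2}{\sigma}\{G_\lambda(x)-G_\lambda(x_0)\}+(\lambda h)^2E_n(t)-E_n''(t)=24t-E_n''(t)+o_P(1).$$

Together with (2.3), this gives

$$M_n=12t^2-E_n'+o_P(1),\qquad Z_n'=W_n-E_n+o_P(1). \tag{5.10}$$

Thus $(W_n,E_n,M_n,Z_n)$ is tight, and its limits are continuous. Take any subsequence converging in law, and use Skorokhod's representation to make it converge a.s., uniformly on compact sets, to $(-W,E,M,Z)$. The integrated forms of (5.10) give $M=12t^2-E'$ and $Z'=-W-E$. Hence $\tilde V=Y+Z$ satisfies

$$\tilde V\ge Y,\qquad\tilde V'=4t^3-E,\qquad\tilde V''=M,$$

and $M$ is convex. On a compact interval where $Z>0$ we have $Z_n>0$ eventually, so $M$ is affine there. Therefore $\tilde V$ satisfies (5.7), and $\tilde V=V$.

It follows that $M_n(0)\to V''(0)$. Also $Q_n(0)\to V'''(0)$, because one-sided derivatives of convex functions converge wherever the limit is differentiable. Finally, the expressions in braces in (5.8) and (5.9) are

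$$-\frac{\lambda^2g_0h^2}{24}M_n(0)\qquad\text{and}\qquad\frac{g_0h}{24}Q_n(0),$$

and substitution for $h$ gives the stated constants. The last assertion holds because $F_n(x_0)-\lambda^{-2}f'(x_0)=G(x_0)+O_P(n^{-1/2})$ in case (b). ∎

REMARK 5.1. In case (b), (5.9) is the limit law of the MLE in Laplace deconvolution. Its rate is exactly $n^{-1/5}$, and additional smoothness of $G$ does not improve it.

REMARK 5.2. Relation (5.8) marks the limit of the comparison with the kernel estimator. For every sequence $\lambda\to\infty$ with $\lambda=o(n)$, the variables $n^{2/5}\{\hat\alpha(x_0)-f(x_0)\}$ fail to be bounded in probability. With $\lambda=n^{1/5}$, for example, the kernel estimator has error $O_P(n^{-2/5})$, whereas the error of the MLE has exact order $n^{-8/25}$.
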